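# Sample complexity of multiclass learning from networked examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training examples are called networked when each is a function of some independent objects, which may be shared between examples. Suppose that each object enters at most $k$ of the $n$ examples, and that each example overlaps at most $\Delta$ examples. For estimating a mean or learning a finite class, such a sample is known to be worth $n/k$ independent examples, whatever $\Delta$ is. We show that this fails for multiclass learning, and we determine what replaces it. For classes of DS dimension $d$, the worst-case realizable sample complexity is $d(\Delta+k/\varepsilon)$, up to a factor $O(\log(1/\varepsilon))$. The dependence on $\Delta$ is exact: $d\Delta$ examples may leave an error close to $1/4$, while $d\Delta+K(d,\varepsilon)k$ examples always give error $\varepsilon$. In particular, there is a class of DS dimension one that cannot be learned from networked examples even when $k=2$. The upper bounds come from resampling disjoint examples, and the lower bound from secret sharing. The agnostic sample complexity is also determined up to logarithmic factors.

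**Keywords:** networked examples, read-$k$ family, multiclass learning, DS dimension, sample complexity, resampling, boosting, secret sharing.

## 1 Introduction

Let $\xi_v$, $v\in V$, be independent random variables attached to a finite set of *nodes*. A *network* is a list of nonempty sets $V_1,\dots,V_n\subseteq V$, called *links*. Link $e$ produces the example
$$Z_e=(X_e,Y_e)=f_e(\xi_v:v\in V_e)\in\mathcal X\times\mathcal Y,\tag{1}$$
and all the $Z_e$ have the same law $P$. The learner sees the network and the examples, but does not know the functions $f_e$. Given a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, it looks for a predictor $h$, not necessarily in $\mathcal H$, with small error $\operatorname{err}(h)=P\{h(x)\ne y\}$. Two numbers measure the dependence:
$$k=\max_v\#\{e:v\in V_e\},\qquad \Delta=\max_e\#\{e':V_{e'}\cap V_e\ne\emptyset\}.\tag{2}$$
A link is counted among its own neighbours, so $k\le\Delta$. The two can be far apart. If examples are computed from the neighbourhoods of a graph of degree $D$, then $k$ is about $D$ and $\Delta$ can be about $D^2$.

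There are two established approaches to such samples. The colouring method of Janson (2004) splits the links into groups of disjoint ones and guarantees an effective sample size $n/\Delta$. It underlies the bounds of Usunier, Amini and Gallinari (2006) and Ralaivola, Szafranski and Stempfel (2010); see the survey of Zhang and Amini (2024). The inequality of Finner (1992) gives the larger effective sample size $n/k$ for averages (Gavinsky et al., 2015). Wang, Guo and Ramon (2017) developed the model (1), extended $n/k$ to the fractional matching number, and obtained learning bounds through uniform covering numbers.

Multiclass learning with an unrestricted label set lies outside the reach of uniform convergence. For independent examples it is characterized by the DS dimension $d$ (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022), and its realizable sample complexity is of order $d/\varepsilon$ (Pabbaraju, 2026). Keeping $n/\Delta$ disjoint links therefore shows that $O(d\Delta/\varepsilon)$ networked examples suffice. To our knowledge, nothing better has been published for general classes, and it was not known whether $n/k\to\infty$ is enough for learning.

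We show that neither $n/\Delta$ nor $n/k$ is the effective sample size. The number of examples needed for expected error $\varepsilon$ lies between constant multiples of
$$d(\Delta+k/\varepsilon)\quad\text{and}\quad d(\Delta+k/\varepsilon)\log(1/\varepsilon).$$
For fixed $d$, $k$ and $\varepsilon<1/4$, it equals $d\Delta+O(1)$. Thus $\Delta$ sets a threshold that does not depend on the accuracy, and beyond that threshold the accuracy is governed by $k$.

Our learners resample links and leave the node variables untouched, a scheme used for cross-validation by Shimodaira (2015). They omit the dependent neighbours of an example, as in the block cross-validation of Burman, Chow and Nolan (1994). We also use boosting by filtering (Freund, 1995) with capped weights (Domingo and Watanabe, 2000), and the reduction to lists of labels of Brukhim et al. (2022). The lower bound completes partial functions by private labels, as in Pabbaraju (2024). Secret sharing was used for a different multiclass lower bound by Jafar, Asilis and Dughmi (2025).

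Section 2 explains the threshold on a small example. Section 3 defines the learners. Section 4 states the results and derives them from five lemmas, which are proved in the Appendix.

## 2 Illustrative example

Take $\Delta\ge2$ links, and give every pair of them a node that belongs to no other link. We call this network a *block*. Any two examples of a block overlap, but $k=2$. A mean is therefore estimated as accurately as from $\Delta/2$ independent examples (Wang, Guo and Ramon, 2017, Example 1).

Nevertheless, a class of dimension one can hide its labels from a block. To have dimension one, it is enough that any two instances rule out one of their four binary labelings. We give each instance $x$ a label $y(x)$ and a hidden fair bit $b(x)$. Two overlapping instances disclose their own labels and nothing else. Two non-overlapping instances $x_0,x$ with $b(x_0)=1$ rule out the labeling
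$$\bigl(y(x_0)\oplus b(x),\ y(x)\oplus1\bigr).$$
Let $x_0$ be the test instance. Every training instance then offers $y(x_0)$, masked by its own hidden bit. The masks cannot be learned, because all pairs of training instances overlap. Half of the test instances have $b(x_0)=1$, so the error stays near $1/4$ however large the block is.

Now take two disjoint blocks. There are still no three disjoint links. Yet Theorem 1 shows that *every* class of dimension one is learned with error tending to zero as $\Delta\to\infty$. The reason is that each block can be used to assess the examples of the other. For dimension $d$, the same change occurs between $d$ and $d+1$ blocks.

## 3 Learning by resampling links

### 3.1 Base predictors

A *pseudo-cube* of dimension $D$ is a finite nonempty subset of $\mathcal Y^D$ in which every vector has, for every coordinate, a neighbour that differs from it exactly in that coordinate. The class $\mathcal H$ has DS dimension at most $d$ if no restriction of $\mathcal H$ to $d+1$ instances contains a pseudo-cube. A law is *realizable* if some $h\in\mathcal H$ has error zero under it.

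We use two known facts about such a class and independent examples from any realizable law.

**(B1)** There are an absolute constant $C_0\ge1$ and a deterministic learner $B$ whose error from $m\ge C_0d$ examples exceeds $1/32$ with probability at most $e^{-m/C_0}$. This follows from the error bound $O((d+\log(1/\delta))/m)$ of Pabbaraju (2026), which uses the confidence bound of Aden-Ali et al. (2023).

**(B2)** There is a deterministic learner $B_0$ that, from exactly $d$ examples, labels a new example correctly with probability at least $1/(d+1)$ (Brukhim et al., 2022).

Both learners are defined arbitrarily on samples that are not realizable.

We also need a rule that compares two labels using only $d$ examples. It is a variant of one-inclusion weak learning (Helmbold and Warmuth, 1995). A *triple* is $\tau=(x,a,b)$ with labels $a\ne b$. Given triples $\tau_0,\dots,\tau_d$, consider the cube $\prod_i\{a_i,b_i\}$. Some vertex is not of the form $(h(x_i))_i$ with $h\in\mathcal H$, since the cube is a pseudo-cube. Send $\gamma=2^{-d-1}$ units of flow from this vertex to every other vertex along a shortest path. Make all choices depend only on the sequence $(x_i,\{a_i,b_i\})_i$.

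Let $c_i(\tau_0,\dots,\tau_d)$ be the net flow into $(a_0,\dots,a_d)$ along its edge in direction $i$. Then $|c_i|\le1$, and $c_i$ changes sign when $a_i$ and $b_i$ are exchanged. If some $h\in\mathcal H$ has $h(x_i)=a_i$ for all $i$, then $\sum_ic_i=\gamma$.

Define $c(\tau;\tau_1,\dots,\tau_d)$ as the average over $i=0,\dots,d$ of $c_i$ evaluated with $\tau$ inserted in position $i$. For $h\in\mathcal H$ and a finite measure $\mu$ of mass $|\mu|$ on triples of the form $(x,h(x),b)$, we get
$$\int c\,d\mu^{\otimes(d+1)}=\frac{\gamma}{d+1}|\mu|^{d+1}.\tag{3}$$

### 3.2 Sequential resampling

Fix a length $L\le n/(2\Delta)$ and a floor $\alpha\in(0,1)$. A *filter* is a sequence of functions $w_t:\mathcal X\times\mathcal Y\to[\alpha,1]$, $t=1,\dots,L$, where $w_t$ is determined by the previously drawn examples $z_1,\dots,z_{t-1}$. There are two ways to run it.

- *Ideal sampling* draws $z_t$ from the law with density $w_t/Pw_t$ with respect to $P$, where $Pw=\int w\,dP$.
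- *Link resampling* forms the set $A_t$ of links disjoint from the links $e_1,\dots,e_{t-1}$ already drawn. It draws $e_t\in A_t$ with probability proportional to $w_t(Z_{e_t})$, and puts $z_t=Z_{e_t}$.

Note that $|A_t|\ge n/2$. Only link resampling is available to the learner.

Our filter has $T$ rounds of $m$ draws, so $L=mT$. Round $j$ uses a weight $\psi_j$, and $h_j$ is the output of $B$ on the draws of that round. We start from $\psi_1\equiv\alpha$ and set
$$\psi_{j+1}(x,y)=\begin{cases}\max\{\alpha,\psi_j(x,y)/2\}&\text{if }h_j(x)=y,\\ \min\{1,4\psi_j(x,y)\}&\text{otherwise.}\end{cases}\tag{4}$$
The output, written $\operatorname{Vote}(z_1,\dots,z_L)$, is the plurality vote of $h_1,\dots,h_T$ with a fixed rule for ties.

### 3.3 Leaving out the neighbours of a link

The previous learner runs out of disjoint links when $n$ is close to $d\Delta$. The next one needs only $d+1$ disjoint links at a time.

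Assume $n>d\Delta$. Give the test instance the index $0$, with $V_0=\emptyset$. For $e=0,\dots,n$, draw $e_1,\dots,e_d\in\{1,\dots,n\}$ in turn, each uniformly among the links disjoint from $V_e$ and from the previous draws. Let $\Pi_e$ be the law of $M=(e_1,\dots,e_d)$. Every draw has at least $n-d\Delta$ choices. Hence a given node is used by $M$ with probability at most
$$\rho=\frac{dk}{n-d\Delta}.\tag{5}$$

A *state* is a pair $u=(r,s)\in\ell_2(\mathcal Y)\oplus\ell_2(\mathcal Y^2)$. The vector $r$ scores single labels, and the antisymmetric array $s$ compares pairs of labels. Starting from $\hat u_0(e)=0$, we iterate
$$\hat u_{j+1}(e)=\hat u_j(e)+\sum_M\Pi_e(M)\,G_j\Bigl(X_e,\hat u_j(e);\bigl(Z_{e_i},\hat u_j(e_i)\bigr)_{i\le d}\Bigr).\tag{6}$$
The increment $G_j(x,u;(z_i,u_i)_{i\le d})$, with $z_i=(x_i,y_i)$ and $u_i=(r_i,s_i)$, is defined in two phases.

In the first $T_1$ steps only $r$ changes. Its increment is
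$$\exp\Bigl(-\sum_{i=1}^dr_i(y_i)\Bigr)\,\mathbf 1_{B_0(z_1,\dots,z_d)(x)},\tag{7}$$
where $\mathbf 1_a$ is the unit vector of label $a$. Thus $r\ge0$ and $\|r\|_1\le T_1$ at all times.

In the next $T_2$ steps only $s$ changes. Put $\lambda=T_2^{-1/2}$ and
$$p_u(a)=\frac{r(a)^2}{T_1^2},\qquad\pi_u(a,b)=p_u(a)p_u(b)1\{a\ne b\},\qquad\kappa_u(a,b)=\frac{\pi_u(a,b)^2}{1+e^{s(a,b)}}.$$
The increment of $s(a,b)$, for $a\neq b$, is
$$\lambda\,\pi_u(a,b)\sum_{b_1\neq y_1,\dots,b_d\neq y_d}c\bigl((x,a,b);(x_i,y_i,b_i)_{i\le d}\bigr)\prod_{i=1}^d\kappa_{u_i}(y_i,b_i).\tag{8}$$

To predict, draw $J$ uniformly from $\{T_1,\dots,T_1+T_2-1\}$ and write $\hat u_J(0)=(\hat r,\hat s)$. Call $a$ a *candidate* if $\hat r(a)\ge3/4$. Output a candidate $a$ with $\hat s(a,b)>0$ for all other candidates $b$. By antisymmetry there is at most one such label. If there is none, output a fixed label.

### 3.4 Validation on disjoint links

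For the agnostic problem we use sample compression in the manner of David, Moran and Yehudayoff (2016). For $I=(e_1,\dots,e_L)\in\{1,\dots,n\}^L$, put $h_I=\operatorname{Vote}(Z_{e_1},\dots,Z_{e_L})$. Let $\widehat{\operatorname{err}}_I(h)$ be the error rate of $h$ on the links disjoint from all of $e_1,\dots,e_L$. The learner returns the $h_I$ that minimizes $\widehat{\operatorname{err}}_I(h_I)$.

## 4 Theory of the sample complexity

### 4.1 Main results

We make the following assumptions. The letter $C$ denotes absolute constants.

**(A1)** The examples follow (1) with a common law $P$. The two quantities in (2) are at most $k$ and $\Delta$, where $2\le k\le\Delta$ are integers.

**(A2)** The sets $\mathcal X$ and $\mathcal Y$ are countable, and $\mathcal H$ has DS dimension at most $d$, where $d\ge1$.

**(A3)** The law $P$ is realizable.

Let $N=N(d,k,\Delta,\varepsilon)$ be the least integer with the following property. For every network with $n\ge N$ links and every class as above, some learner, possibly randomized, has expected error at most $\varepsilon$ whenever (A1)–(A3) hold.

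**Theorem 1.** *Let $0<\varepsilon<1/4$. Then*
$$\frac d{25}\Bigl(\Delta+\frac k\varepsilon\Bigr)\le N\le Cd\Bigl(\Delta+\frac k\varepsilon\Bigr)\log\frac1\varepsilon.\tag{9}$$
*There is also a finite $K(d,\varepsilon)$ such that*
$$d\Delta<N\le d\Delta+K(d,\varepsilon)\,k.\tag{10}$$
*Moreover, the learner of Section 3.2 has error at most $\varepsilon$ with probability at least $1-\delta$ when*
$$n\ge C\Bigl(d\log\frac1\varepsilon+\log\frac1\delta\Bigr)\Bigl(\Delta+\frac k\varepsilon\Bigr).\tag{11}$$

*Proof.* The union of $d$ disjoint blocks has $d\Delta$ links, satisfies (A1), and has no $d+1$ disjoint links. Lemma 1 therefore gives $N>d\Delta$.

Next, repeat each of $m$ independent examples $k$ times. Take all binary labelings of $d$ points, each of mass $1/(m+d)$, and put the remaining mass on a point whose label is fixed. Each of the $d$ points is unseen with probability at least $1/e$. Averaging over the labelings shows that the expected error is at least $d/(2e(m+d))$.

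If $\varepsilon\le1/24$, this exceeds $\varepsilon$ for $m=\lfloor d/(12\varepsilon)\rfloor$, so $N>dk/(24\varepsilon)$. If $\varepsilon>1/24$, the same bound follows from $N>d\Delta\ge dk$. The two lower bounds together give the left side of (9).

For (11), let $C_1$ be as in Lemma 3 and take
$$\alpha=\varepsilon/512,\qquad T=\lceil4\log_2(1/\alpha)\rceil,\qquad m=\lceil C_1d+4C_1T^{-1}\log(2/\delta)\rceil.$$
Condition (11) ensures that $n\ge2L\Delta$ and $n\ge32C_1kL/\alpha$. Let $p$ be the probability that the error exceeds $\varepsilon$ under link resampling. If $p>0$, Lemmas 2 and 3 give
$$\sqrt{\log(2/p)}\ge\sqrt{L/C_1}-L\sqrt{8k/(n\alpha)}\ge\tfrac12\sqrt{L/C_1}.$$
Hence $p\le2e^{-L/(4C_1)}\le\delta$. Applying (11) with accuracy and failure probability both $\varepsilon/2$ gives the right side of (9).

For the right side of (10), use the learner of Section 3.3 with $T_1,T_2$ from Lemma 4. By Lemma 5 and Markov's inequality, $\|\hat u_J(0)-u_J(X_0)\|\ge1/4$ with probability at most $4(9d+10)^{T_1+T_2}\sqrt\rho$. By (5), this is at most $\varepsilon/3$ once $n-d\Delta\ge K(d,\varepsilon)k$.

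Suppose that this distance is below $1/4$ and that (16) holds for the test example. Then the true label $Y_0$ is a candidate. Every other candidate $b$ has $r(b)\ge1/2$, and so $\hat s(Y_0,b)>0$. The prediction is correct, and the expected error is at most $\varepsilon/3+2\varepsilon/3$. ∎

**Theorem 2.** *There is a countable class of DS dimension one with the following property. For every $n\ge2$ and every learner, some realizable networked sample of size $n$ with $k=2$ gives expected error at least $1/5$.*

*Proof.* For each $n$, apply Lemma 1 with $d=1$ to one block of $n$ links. Place the resulting classes on disjoint instance sets, with distinct private labels. Extend each hypothesis by its private label, and take the union.

A private label cannot occur in a pseudo-cube of dimension two. Indeed, the neighbour in the other coordinate would carry the same label and would come from the same hypothesis. Any such pseudo-cube is therefore binary, so it comes from a single one of the classes. This contradicts Lemma 1. ∎

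**Theorem 3.** *Assume (A1), (A2), $n\ge2$ and $n\ge Cd\Delta\log n$. For each $h\in\mathcal H$, the learner of Section 3.4 satisfies, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat h)\le\operatorname{err}(h)+C\sqrt{\frac{k\,(d\log^2n+\log(1/\delta))}n}.$$

*Proof.* Take $\alpha=1/(1024n)$, $T=\lceil4\log_2(1/\alpha)\rceil$ and $m=\lceil C_1d\rceil$. Then $L\le Cd\log n$, and every validation set has at least $n/2$ links.

Fix $I$ and condition on the variables of its nodes. This fixes $h_I$ and does not change the joint law of its validation examples. Apply (13) below to $h_I$ and to $h$, and take a union bound over $I$. With probability at least $1-\delta$, all these validation errors are within
$$u=\sqrt{k(L\log n+\log(4/\delta))/n}$$
of the true errors.

Now apply Lemma 3 to the uniform law on the examples that $h$ labels correctly. Since $512\alpha<1/n$, some $h_I$ labels all of them correctly. If there are no such examples, any $I$ will do. For this $I$ we have $\widehat{\operatorname{err}}_I(h_I)\le\widehat{\operatorname{err}}_I(h)$. Hence $\operatorname{err}(\hat h)\le\operatorname{err}(h)+2u$. ∎

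### 4.2 Some technical notes

We use Finner's inequality in the following form (Finner, 1992; Wang, Guo and Ramon, 2017, Lemma 4). For a set $A$ of links and a bounded function $g$,
$$E\exp\Bigl(\frac1k\sum_{e\in A}g(Z_e)\Bigr)\le(Pe^g)^{|A|/k}.$$
Let $w$ take values in $[0,1]$, and let $\hat P_Aw$ be the average of $w(Z_e)$ over $A$. Chernoff's method gives
$$\Pr(Pw-\hat P_Aw\ge u)\le\exp\Bigl(-\frac{|A|u^2}{2k\,Pw}\Bigr),\tag{12}$$
$$\Pr(|Pw-\hat P_Aw|\ge u)\le2\exp\Bigl(-\frac{2|A|u^2}k\Bigr).\tag{13}$$
The first uses $e^{-\theta w}\le1-\theta w+\theta^2w/2$ for $\theta\ge0$. The second uses Hoeffding's lemma.

Repeating independent examples $k$ times turns the classical agnostic lower bound (Anthony and Bartlett, 1999, Chapter 5) into $\Omega(dk/\varepsilon^2)$ for small $\varepsilon$. With Lemma 1 and Theorem 3, the agnostic sample complexity is $d(\Delta+k/\varepsilon^2)$, up to factors logarithmic in this quantity.

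The results have three limitations.

1. We do not know whether the logarithm in (9) is ever needed. It is unnecessary when $\Delta=O(k)$, by keeping disjoint links, and when $\Delta/k$ is large in terms of $d$ and $\varepsilon$, by (10).
2. The constant $K(d,\varepsilon)$ is very large, and we make no claim about running time.
3. The lower bound uses the freedom in (1) to let an instance be any function of its node variables. When an instance must be the plain concatenation of those variables, our upper bounds still apply, but we do not claim the lower bound.

The remaining subsections state the lemmas. Their proofs are in the Appendix.

### 4.3 Networks with few disjoint links

The first lemma applies to every network with few disjoint links, however large $n/k$ is.

**Lemma 1.** *Let a network have no $d+1$ pairwise disjoint links, and let $\varepsilon<1/4$. There is a finite class of DS dimension at most $d$ such that every learner has expected error greater than $\varepsilon$ on some realizable sample from this network. Each hypothesis takes only the values $0$, $1$ and one private label, which no other hypothesis uses.*

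### 4.4 Comparison with ideal sampling

The links drawn in Section 3.2 are disjoint, but each draw depends on all the available examples. The next lemma bounds the effect of this dependence.

**Lemma 2.** *Assume (A1). Consider any filter with floor $\alpha$ and length $L\le n/(2\Delta)$. Let an event determined by $(z_1,\dots,z_L)$ have probability $p>0$ under link resampling and $p^\circ$ under ideal sampling. Then*
$$\sqrt{\log(2/p^\circ)}\le\sqrt{\log(2/p)}+L\sqrt{\frac{8k}{n\alpha}}.\tag{14}$$

To use (14), we need a failure probability that is exponentially small in the total length $L$. The filter (4) achieves this because it tolerates a fixed fraction of bad rounds.

**Lemma 3.** *Assume (A2) and (A3). Put $C_1=200C_0$, and let $m\ge C_1d$ and $T\ge4\log_2(1/\alpha)$. Under ideal sampling with the filter (4), the vote has error at most $512\alpha$ with probability at least $1-e^{-L/C_1}$.*

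### 4.5 The population iteration

The population version of (6) starts from $u_0\equiv0$ and sets
$$u_{j+1}(x)=u_j(x)+E\,G_j\Bigl(x,u_j(x);\bigl(Z_i',u_j(X_i')\bigr)_{i\le d}\Bigr),\tag{15}$$
where the $Z_i'=(X_i',Y_i')$ are independent with law $P$. The functions $u_j$ are deterministic. Lemma 4 shows that they identify the true label with a margin. Lemma 5 shows that the sample iteration follows them.

**Lemma 4.** *Assume (A2) and (A3). There are $T_1,T_2$, depending only on $d$ and $\varepsilon$, such that the following holds with probability at least $1-2\varepsilon/3$ over $J$ and an independent $(X,Y)\sim P$. Writing $u_J(X)=(r,s)$,*
$$r(Y)\ge1,\qquad s(Y,b)\ge1\ \text{ for all }b\ne Y\text{ with }r(b)\ge1/2.\tag{16}$$

**Lemma 5.** *Assume (A1), (A2) and $n>d\Delta$. Let $X_0$ be independent of the node variables. For $0\le e\le n$ and $j\le T_1+T_2$,*
$$E\|\hat u_j(e)-u_j(X_e)\|\le(9d+10)^j\sqrt\rho.$$

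## Appendix: Technical details

### A.1 Proof of Lemma 1

**Words.** Let $\ell=\max_e|V_e|$, let $q$ be a large integer, and let $\Omega=\{1,\dots,q\}^\ell$ be the set of *words*. Two words *touch* if they have a letter in common, in any positions.

Give every node an independent uniform letter. The word $\omega_e$ of link $e$ lists the letters of its nodes. It is padded to length $\ell$ by fresh uniform letters used only by $e$, which we store in the variable of one node of $V_e$. Each $\omega_e$ is uniform on $\Omega$, and overlapping links have touching words.

Call $Q\subseteq\Omega$ a *group* if it is a pair of distinct touching words, or a set of $d+1$ words no two of which touch. Every set of $d+1$ words contains a group.

**The class.** Given functions $y,b:\Omega\to\{0,1\}$, define $R_Q\subseteq\{0,1\}^Q$ for each group $Q$. For a touching pair, put $R_Q=\{y|_Q\}$. For a group of the second kind, put
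$$R_Q=\Bigl\{u:\operatorname{dist}\bigl(u,(y\oplus b)|_Q\bigr)\in\{w_Q-1,w_Q\}\Bigr\},\qquad w_Q=\sum_{\omega\in Q}b(\omega),\tag{17}$$
where dist is the Hamming distance. In both cases $y|_Q\in R_Q$. In both cases $R_Q$ is a proper subset, because in (17) the distance takes $d+2\ge3$ values.

A *sharing* assigns to each group $Q$ sets $\sigma_{Q,\omega}\subseteq\{0,1\}^Q$, $\omega\in Q$, whose symmetric difference is $R_Q$. A parameter $\theta$ consists of $y$, $b$ and a sharing. Put
$$x_\theta(\omega)=\bigl(\omega,(\sigma_{Q,\omega})_{Q\ni\omega}\bigr),$$
and let $\mathcal X$ be the set of all these instances. The hypothesis $h_\theta$ gives the label $y(\omega)$ to $x_\theta(\omega)$, and the private label $\theta$ to every other instance.

The examples $Z_e=(x_\theta(\omega_e),y(\omega_e))$ have the form (1). They have a common law, which is realized by $h_\theta$.

**The dimension.** Suppose that the restriction of the class to $x_0,\dots,x_d$ contains a pseudo-cube. These instances must be distinct. If a vector of the pseudo-cube had the label $\theta$ in one coordinate, its neighbour in another coordinate would have that label too. Both would then be restrictions of $h_\theta$, which is impossible. So the pseudo-cube is binary, and it must be all of $\{0,1\}^{d+1}$.

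Let $\omega^i$ be the word in $x_i$. Each binary vector comes from some $\theta$ with $x_i=x_\theta(\omega^i)$ for all $i$. In particular the words $\omega^i$ are distinct, so they contain a group $Q$. The shares in $x_0,\dots,x_d$ determine $R_Q$, which is thus the same for all these $\theta$. Every binary vector must then restrict to an element of the proper subset $R_Q$, a contradiction.

**The error.** Draw all values of $y$ and $b$ as independent fair bits. Given them, draw the shares of each group uniformly among the valid choices, independently across groups. Any proper subfamily of the shares of a group is then uniform, whatever $y$ and $b$ are.

With probability at least $1-n\ell^2/q$, the test word $\omega_0$ touches no training word. Condition on all the words and assume this event. Let $W$ be the set of training words. By the assumption on the network, $W$ contains no group of the second kind.

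The learner's prediction is based on $y|_W$ and the shares held by $W\cup\{\omega_0\}$. Given $(y,b)$, the law of these data depends only on $y|_W$ and the sets $R_Q$ with $Q\subseteq W\cup\{\omega_0\}$. Such a group is either a touching pair inside $W$, or a group of the second kind that contains $\omega_0$.

On the event $b(\omega_0)=1$, consider the map that flips $y(\omega_0)$ and flips $b$ at every word of $W$. It is a measure-preserving involution of this event. It fixes $y|_W$, and hence fixes $R_Q$ for the touching pairs inside $W$.

For the other groups in $W\cup\{\omega_0\}$, it complements $(y\oplus b)|_Q$ and changes $w_Q$ to $d+2-w_Q$. A vector at distance $D$ from the old centre is at distance $d+1-D$ from the new one, and
$$d+1-D\in\{d+1-w_Q,\ d+2-w_Q\}\iff D\in\{w_Q-1,\ w_Q\}.$$
So these sets $R_Q$ are fixed as well.

The map therefore preserves the law of the learner's data and flips the test label. The learner errs with probability at least $1/2$ given $b(\omega_0)=1$. Its error averaged over $\theta$ is at least $(1-n\ell^2/q)/4$, which exceeds $\varepsilon$ for large $q$. Some $\theta$ attains at least this average. ∎

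### A.2 Proof of Lemma 2

Write $W_t=Pw_t$ and $\hat W_t=\hat P_{A_t}w_t$. Both are at least $\alpha$, and both are functions of $(\xi,e_1,\dots,e_{t-1})$. Let $\mathbb P(d\xi)$ be the law of the node variables. On sequences of disjoint links, define
$$\mathbb P_t(d\xi,e_1,\dots,e_t)=\mathbb P(d\xi)\prod_{i\le t}\frac{w_i(Z_{e_i})}{|A_i|\hat W_i},\qquad\mathbb P_t^\circ(d\xi,e_1,\dots,e_t)=\mathbb P(d\xi)\prod_{i\le t}\frac{w_i(Z_{e_i})}{|A_i|W_i}.$$
The first is the law of link resampling up to step $t$.

For fixed disjoint links, the examples $Z_{e_i}$ are independent under $\mathbb P$, and $\prod_iw_i(Z_{e_i})/W_i$ is the density of ideal sampling with respect to $P^{\otimes t}$. Also, $\prod_i|A_i|^{-1}$ sums to one over the sequences of links. Hence $\mathbb P_t^\circ$ is a probability measure, under which $(Z_{e_i})_{i\le t}$ has the ideal law. The two measures satisfy
$$\log\frac{d\mathbb P_t}{d\mathbb P_t^\circ}\le\sum_{i\le t}U_i,\qquad U_i=\max\{0,\log(W_i/\hat W_i)\}.\tag{18}$$

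We first bound $U_t$ under $\mathbb P_{t-1}^\circ$. Condition on $e_1,\dots,e_{t-1}$ and the variables of their nodes. This fixes $w_t$ and $A_t$. The density defining $\mathbb P_{t-1}^\circ$ does not involve the other node variables, so they keep their original product law. The links in $A_t$ use only those variables, and (12) applies.

From $\log x\le2(\sqrt x-1)$ and $\hat W_t\ge\alpha$, we get
$$U_t\le\frac{2(W_t-\hat W_t)_+}{\sqrt{\alpha W_t}}.$$
Put $\beta=n\alpha/(32k)$. Since $|A_t|\ge n/2$, inequality (12) gives $\mathbb P_{t-1}^\circ(U_t>u)\le e^{-2\beta u^2}$. Integrating the tail,
$$E_{\mathbb P_{t-1}^\circ}e^{\beta U_t^2}\le2.\tag{19}$$

Now condition $\mathbb P_L$ on the event in the lemma. Write $E'$ for the resulting expectation and $\mathbb P_t'$ for the marginal law of $(\xi,e_1,\dots,e_t)$. Put
$$D_t=\mathrm{KL}(\mathbb P_t'\,\|\,\mathbb P_t^\circ)+\log2.$$
The entropy inequality $E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^g$ and (19) give $E'U_t\le\sqrt{D_{t-1}/\beta}$. Since $\mathbb P_t'\le\mathbb P_t/p$, inequality (18) gives
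$$D_t\le\log(2/p)+\sum_{i\le t}\sqrt{D_{i-1}/\beta}=:H_t,\qquad 0\le t\le L.$$
Therefore
$$H_t\le H_{t-1}+\sqrt{H_{t-1}/\beta}\le\Bigl(\sqrt{H_{t-1}}+\frac1{2\sqrt\beta}\Bigr)^2,$$
and so $\sqrt{D_L}\le\sqrt{\log(2/p)}+L/(2\sqrt\beta)$.

Finally, $\mathbb P_L'$ is supported on an event of $\mathbb P_L^\circ$-probability $p^\circ$. Thus $D_L\ge\log(2/p^\circ)$, which proves (14). ∎

### A.3 Proof of Lemma 3

Put $W_j=P\psi_j$. Call round $j$ *bad* if $h_j$ has error above $1/32$ under the law $\psi_jP/W_j$. This law is realizable. By (B1), each round is bad with conditional probability at most $e^{-m/C_0}$. So the number $F$ of bad rounds satisfies
$$\Pr(F>T/96)\le2^Te^{-mT/(96C_0)}\le e^{-L/C_1}.$$
Assume from now on that $F\le T/96$.

In every round, $W_{j+1}\le4W_j$. In a round that is not bad,
$$W_{j+1}\le W_j/2+\alpha+W_j/8.$$
This is at most $3W_j/4$ if $W_j>8\alpha$, and at most $6\alpha$ otherwise.

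Let $i_j$ be the least nonnegative integer with $W_j\le8\alpha(4/3)^{i_j}$. It starts at zero and rises by at most five in a bad round. In any other round, it falls by at least one if it is positive, and stays at zero otherwise. Hence at most $6F\le T/16$ rounds have $W_j>8\alpha$.

Suppose that the vote errs at $z=(x,y)$. Then at least $T/2$ of the $h_j$ err at $z$. Let $\nu$ be the number of rounds with $\psi_j(z)>1/4$. By (4), $\log_2\psi_j(z)$ falls by at most one when $h_j$ is right. It does not fall when $h_j$ is wrong, and it rises by two if in addition $\psi_j(z)\le1/4$. Thus
$$\log_2(1/\alpha)\ge2(T/2-\nu)-T/2,$$
which gives $\nu\ge T/8$.

At least $T/16$ of these $\nu$ rounds have $W_j\le8\alpha$, so
$$\sum_{j\le T:\,W_j\le8\alpha}\psi_j(z)\ge T/64.$$
The $P$-mean of the left side is at most $8\alpha T$. Markov's inequality bounds the error by $512\alpha$. ∎

### A.4 Proof of Lemma 4

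Write $u_j(x)=(r_j(x,\cdot),s_j(x;\cdot,\cdot))$.

**First phase.** Put $W_j=Ee^{-r_j(X,Y)}$ and $g_j=r_{j+1}-r_j$, which takes values in $[0,1]$. Apply (B2) to the realizable law $e^{-r_j}P/W_j$. By (7) and (15),
$$E\bigl[e^{-r_j(X,Y)}g_j(X,Y)\bigr]\ge\frac{W_j^{d+1}}{d+1}.$$
Since $e^{-g}\le1-g/2$ on $[0,1]$,
$$W_{j+1}\le W_j-\frac{W_j^{d+1}}{2(d+1)}.$$
As $W_0=1$, the choice $T_1=\lceil2(d+1)(9/\varepsilon)^{d+1}\rceil$ gives $W_{T_1}\le\varepsilon/9$. Hence $r_{T_1}(X,Y)<1$ with probability at most $e\varepsilon/9\le\varepsilon/3$.

**Second phase.** Now $r$ is frozen, and so is $\pi(x;a,b)=\pi_{u_j(x)}(a,b)$. For each $x$, the entries of $\pi$ sum to at most one. Define a measure and a function on triples by
$$\mu_j(x,y,b)=P(x,y)\,\kappa_{u_j(x)}(y,b),\qquad g_j(\tau)=\int c(\tau;\cdot)\,d\mu_j^{\otimes d}.$$
Then $|\mu_j|\le1$ and $|g_j|\le1$. By (8) and (15), $s_{j+1}=s_j+\lambda\pi g_j$.

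Consider the potential
$$\Phi_j=E\sum_b\pi(X;Y,b)\log\bigl(1+e^{-s_j(X;Y,b)}\bigr).$$
It is nonnegative, and $\Phi_{T_1}\le1$. The function $\log(1+e^{-s})$ has derivative $-1/(1+e^s)$ and second derivative at most $1/4$. Taylor's formula and (3) give
$$\Phi_{j+1}\le\Phi_j-\lambda\int g_j\,d\mu_j+\frac{\lambda^2}8=\Phi_j-\frac{\lambda\gamma}{d+1}|\mu_j|^{d+1}+\frac{\lambda^2}8.$$
Sum over the $T_2$ steps, recall that $\lambda=T_2^{-1/2}$, and apply Jensen's inequality:
$$E_J|\mu_J|\le\Bigl(\frac{2(d+1)}{\gamma\sqrt{T_2}}\Bigr)^{1/(d+1)}.\tag{20}$$

Suppose that $r(x,y)\ge1$, and that some $b\ne y$ has $r(x,b)\ge1/2$ and $s_J(x;y,b)<1$. Then $\pi(x;y,b)\ge1/(4T_1^4)$, so $\kappa_{u_J(x)}(y,b)\ge1/(64T_1^8)$. The probability of such a pair $(x,y)$ is therefore at most $64T_1^8\,E_J|\mu_J|$. By (20), this is at most $\varepsilon/3$ for some $T_2$ depending only on $d$ and $\varepsilon$. ∎

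### A.5 Proof of Lemma 5

**A variance bound.** Let $F_M$ be a function of the node variables of $M$, with values in the unit ball of a separable Hilbert space. Reveal the node variables one at a time, and let $\partial_vF_M$ be the martingale difference at node $v$. By independence, it vanishes unless $M$ uses $v$. The Cauchy–Schwarz inequality and (5) give
$$\Bigl\|\sum_M\Pi_e(M)\,\partial_vF_M\Bigr\|^2\le\rho\sum_M\Pi_e(M)\|\partial_vF_M\|^2.$$
Take expectations and sum over $v$. By orthogonality of martingale differences,
$$E\Bigl\|\sum_M\Pi_e(M)(F_M-EF_M)\Bigr\|^2\le\rho.\tag{21}$$

**A Lipschitz bound.** All states in (6) and (15) have $r\ge0$ and $\|r\|_1\le T_1$. On such states, (7) has norm at most one and is $1$-Lipschitz in each $u_i$.

For (8), the arrays $p_u$, $\pi_u$ and $\kappa_u$ have $\ell_1$ norm at most one, and
$$\|p_u-p_{u'}\|_1\le2\|u-u'\|,\qquad\|\pi_u-\pi_{u'}\|_1\le4\|u-u'\|,$$
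$$\|\kappa_u-\kappa_{u'}\|_1\le2\|\pi_u-\pi_{u'}\|_1+\tfrac14\|s-s'\|_\infty\le9\|u-u'\|.$$
Since $|c|\le1$ and $\lambda\le1$, every $G_j$ has norm at most one and is $9$-Lipschitz in each of its $d+1$ state arguments.

**The recursion.** Put
$$\eta_j=\max_{0\le e\le n}E\|\hat u_j(e)-u_j(X_e)\|.$$
In the sum in (6), replace every sample state $\hat u_j(e')$ by $u_j(X_{e'})$. The weights $\Pi_e(M)$ are deterministic, so the Lipschitz bound shows that the sum changes by at most $9(d+1)\eta_j$ in expected norm. This step uses no independence.

After the replacement, condition on the variables of $V_e$, or on $X_0$ if $e=0$. Every $M$ in the support of $\Pi_e$ consists of links that are disjoint from each other and from $V_e$. Its examples therefore have conditional law $P^{\otimes d}$. Its term is a function of the node variables of $M$, with conditional mean $u_{j+1}(X_e)-u_j(X_e)$. By (21), the sum is within $\sqrt\rho$ of this mean in expected norm. Hence
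$$\eta_{j+1}\le(9d+10)\eta_j+\sqrt\rho.$$
Since $\eta_0=0$, the lemma follows. ∎
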